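# How Many Lunches Can One Eat Unnoticed? An Iterated Square-Root Law for Identifying Refund Hunters

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a delivery is reported missing, a platform cannot see whether the customer, the driver, or a passer-by took it. Yu, Agarwal and Ma showed that if all strategic agents on a side steal at one fixed rate, a single iteration of belief propagation asymptotically matches an oracle that knows the types on the other side. We ask what further iterations buy when the rates differ. We consider large, randomly matched markets in which theft rates are independent, at most $1/2$, and zero for at least half of each side. Let $d$ be the mean number of orders per agent and $\gamma\le 1/2$ the passer-by rate. For the worst rate distributions, the number of lunches that an agent can take while escaping every algorithm with $t$ half-iterations is $\Theta(\sqrt{\gamma d}+d^{2^{-t}})$, uniformly in $t$. Thus $\log_2\log d+O(1)$ half-iterations are necessary and sufficient to come within a constant factor of full Bayesian inference when $\gamma=0$. A counting algorithm that knows no model parameters attains the bound. We derive the law from a scalar recursion that bounds performance from both sides for every pair of rate distributions. The recursion also gives exact false positive exponents for rates with a power law near zero.

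## 1 Introduction

Delivery platforms have to detect fraud without ground truth. A customer with many missing orders may be inventing them, or may have been served by drivers who keep the food. The natural remedy is to assess the drivers first and then discount the reports that they could explain.

Yu et al. [2026] formalize this remedy as a belief propagation (BP) algorithm. In their model each side has a straightforward type and one strategic type, and both of their theorems concern the first iteration. Their data, however, suggest that some agents steal far more often than others. This changes the problem in two ways:

- *Small thieves hide behind large ones.* An agent is inconspicuous if her thefts lie within the fluctuations caused by her partners.
- *Hidden thieves provide cover in turn.* An agent who cannot yet be identified cannot be discounted, so she shelters still smaller thieves on the other side.

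We ask how many lunches an agent can take unnoticed, and how this number falls as the platform iterates.

### 1.1 Our Results

**Model.** We keep the reporting model of Yu et al. and give each agent her own theft rate. Matching is uniformly random. Rates are independent, at most $1/2$, and zero for at least half of each side. The *depth* of a test is the number of half-iterations that it uses. Our first three theorems concern the large-market limit.

**Main Results.** Theorem 1 shows that a depth-$t$ test faces an effective background rate of missing orders. This rate is bounded above and below by two copies of one scalar recursion, which differ only in a constant. The converse covers every depth-$t$ test, including BP with the correct priors.

Theorem 2 solves the recursion in the worst case. With $d$ orders per agent and no passers-by, the number of undetectable lunches at depths $1,2,3,\dots$ has order
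$$d^{1/2},\quad d^{1/4},\quad d^{1/8},\quad\dots$$
The theorem also covers passers-by and unequal order counts. Corollary 1 explains why one iteration is enough for Yu et al.: up to constant factors, $L$ distinct positive rates need depth at most $L$, and they can need exactly $L$. Their model has $L\le2$.

Theorem 3 gives the exact false positive exponent at every depth when rates follow a power law near zero and both sides have $d\to\infty$ orders. Without passers-by, one iteration achieves exactly half of the optimal exponent, whatever the power.

Theorem 4 gives a ranking guarantee at the scale of Theorem 2 in finite markets, for arbitrary fixed rates under the same bound and majority condition.

### 1.2 Related Work

The model and the oracle benchmark are due to Yu et al. [2026]. To our knowledge, the dependence on depth has not previously been determined for heterogeneous rates.

**Square-root laws.** The principle that about $\sqrt N$ events can hide among $N$ is familiar from steganography [Ker et al., 2008] and covert communication [Bash et al., 2013]. In our setting the cover consists of other hidden agents, so the principle iterates.

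**Depth of message passing.** Hajek et al. [2018] analyze BP for a hidden community through exponential moments on Poisson trees, and prove converses for local algorithms. We use the same tree framework. Baranwal [2026] studies the value of depth in a sparse block model with features. Parallel peeling takes order $\log\log n$ rounds below its threshold [Jiang et al., 2014]. There the number of survivors falls doubly exponentially. Here the depth is governed by the range of scales in the prior.

**Density evolution and crowdsourcing.** Bounding BP by a one-dimensional recursion is a standard method in coding theory [Burshtein and Miller, 2002]. The quantity that we track, the harmonic mean of the posterior background rate, is adapted to rates spanning many orders of magnitude. Iterative reweighting of unreliable partners appears in crowdsourcing [Karger et al., 2011], including with heterogeneity on both sides [Khetan and Oh, 2016].

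## 2 Preliminaries

**Model.** There are $n$ customers and $m$ drivers. We write $s\in\{\mathrm c,\mathrm d\}$ for a side and $s'$ for the opposite side. Each agent has a *rate* in $[0,1/2]$, and is *straightforward* if it is zero. The passer-by rate is $\gamma\in[0,1/2]$. Given the rates, orders are reported independently. An order between agents with rates $x$ and $y$ is reported with probability
$$1-(1-x)(1-y)(1-\gamma).$$
An agent on side $s$ has $d_s\ge1$ orders on average. We call $d_sx$ the *haul* of an agent with rate $x$. The expected number of lunches that she takes lies between a quarter of her haul and her haul.

**Assumptions.**

- (A1) Each customer–driver pair has an independent Poisson number of orders with mean $d_{\rm c}/m=d_{\rm d}/n$, independently of the rates.
- (A2) Rates are independent, with law $F_s$ on side $s$, and $F_s(\{0\})\ge1/2$.
- (A3) We let $n,m\to\infty$ with all other parameters fixed.

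Under these assumptions, each neighborhood of fixed radius converges in total variation to a Galton–Watson tree in which an agent on side $s$ has Poisson$(d_s)$ children. As in Yu et al., error rates are population quantities.

**Tests.** An agent's depth-$0$ *view* is empty. Her depth-$t$ view lists her orders. For each order it gives the outcome and the partner's depth-$(t-1)$ view with that order removed. A *depth-$t$ test* is a randomized decision, based on this view, to flag the agent. It may depend on all model parameters. The naïve refund rate has depth $1$, and the customer score after one BP iteration has depth $2$.

We write $t=\mathrm{all}$ for tests that see the entire history of a finite market. Their error rates are understood as limit points under (A3).

Fix a rate $x>0$. The true positive rate (TPR) is the probability of flagging an agent of rate $x$, and the false positive rate (FPR) is that of flagging an agent of rate $0$. In both cases the other rates follow (A2). We call $x$ *detectable at depth $t$* if some depth-$t$ test has $\mathrm{TPR}-\mathrm{FPR}\ge1/2$.

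**Bayesian Approach.** On a tree, BP with priors $F_{\rm c},F_{\rm d}$ computes the likelihood ratio of the depth-$t$ view. By the Neyman–Pearson lemma it is the best depth-$t$ test. Theorems 1–3 therefore describe the performance of BP.

**Example 1 (intuition).** Let $\gamma=0$ and $d_{\rm c}=d_{\rm d}=d$. Suppose that some drivers steal a constant share of their orders. Every customer's report count then fluctuates by about $\sqrt d$, which hides customers with that haul. Discounting the blatant drivers exposes these customers. Until then, they give each driver about $\sqrt d$ reports, whose fluctuations hide drivers with haul $d^{1/4}$. The difficulty is to show that no use of weak evidence can skip a step.

## 3 An Iterated Trimming Algorithm

The algorithm counts only the reports that involve a currently trusted partner.

**Algorithm 1 (Iterated Trimming).**

*Input:* the history, a depth $t$, and fractions $\theta_{\rm c},\theta_{\rm d}$ (by default $1/4$).

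1. In round $0$, trust every agent on every order.
2. For $k=1,\dots,t$:
   - Let $S_i^{(k)}$ be the number of reported orders of agent $i$ on which her partner was trusted in round $k-1$.
   - For each order $e$ of $i$, compute this count without $e$, and add an independent Uniform$(0,1)$ number to break ties.
   - Trust $i$ on $e$ if the result is at most the $\theta_s$-quantile of these numbers on her side $s$.

*Output:* the scores $S_i^{(t)}$.

Under (A3) the quantiles are population quantiles, so thresholding the score is a depth-$t$ test. We allow any fractions satisfying
$$\epsilon\le\theta_s\le(1-\epsilon)F_s(\{0\})\tag{1}$$
for some $\epsilon\in(0,1/4]$, and put $A=128/\epsilon^2$. The default fractions satisfy (1) with $\epsilon=1/4$.

### 3.1 Optimality of the Algorithm

To compare a rate $x$ with a background rate $\nu$, define
$$J(x,\nu)=\frac{x^2}{x+\nu},\qquad \Lambda(x,\nu)=x\log\Big(1+\frac x\nu\Big),$$
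with $J(0,\nu)=J(x,\infty)=0$. Both are nonincreasing in $\nu$, and $J\le\Lambda$. For a constant $a>0$, let $\nu_0^s(a)=\infty$ and
$$\nu_t^s(a)=a\left[\gamma+\int y\,\exp\Big(-\frac{d_{s'}}{a}\,J\big(y,\nu_{t-1}^{s'}(a)\big)\Big)F_{s'}(dy)\right].\tag{2}$$
The integral represents the theft by partners who remain hidden at depth $t-1$. Set
$$\underline\nu_t^s=\nu_t^s(1/5),\qquad \overline\nu_t^s=\nu_t^s(A),\qquad \underline\nu^s_{\rm all}=\frac15\Big[\gamma+\int y\,e^{-5d_{s'}y}F_{s'}(dy)\Big].$$

**Theorem 1 (Effective background).** *Assume (A1)–(A3), and fix a side $s$ and a rate $x\in(0,1/2]$.*

*(i) For $t\in\{1,2,\dots,\mathrm{all}\}$, every depth-$t$ test satisfies*
$$\mathrm{TPR}-\mathrm{FPR}\le\sqrt{d_sJ(x,\underline\nu_t^s)},\qquad D_{\rm KL}(\mathrm{TPR}\,\|\,\mathrm{FPR})\le2d_s\Lambda(x,\underline\nu_t^s).$$

*(ii) For finite $t$, under (1), some threshold on the score of Algorithm 1 gives*
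$$\mathrm{TPR}\ge1-e^{-d_sJ(x,\overline\nu_t^s)/A},\qquad \mathrm{FPR}\le e^{-d_s\Lambda(x,\overline\nu_t^s)/A}.$$

Here $D_{\rm KL}$ is the divergence between Bernoulli laws. The proof is in Appendix A.2. Its main step shows that a lower bound on the harmonic mean of the posterior background rate passes from one depth to the next. The harmonic mean is the relevant average because a few partners known to be clean could otherwise carry most of the evidence.

### 3.2 The Iterated Square-Root Law

Let $K_t^s$ be the supremum of the hauls that are not detectable at depth $t$ on side $s$, over all distributions satisfying (A2). Define
$$\mu=\gamma+\frac1{\min\{d_{\rm c},d_{\rm d}\}},\qquad \pi_1^s=1,\qquad \pi_{t+1}^{s'}=\sqrt{\pi_t^s/d_s},\qquad \pi^s_{\rm all}=0.$$
We write $\asymp$ for equality up to absolute constant factors.

**Theorem 2.** *Assume (A1)–(A3). For both sides and all $t\in\{1,2,\dots,\mathrm{all}\}$,*
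$$K_t^s\asymp\sqrt{d_s(\mu+\pi_t^s)}.$$
*For finite $t$, Algorithm 1 with its default fractions attains the upper bound. In particular, if $d_{\rm c}=d_{\rm d}=d$, then*
$$K_t^s\asymp\sqrt{\gamma d}+d^{2^{-t}},\qquad K^s_{\rm all}\asymp\sqrt{\gamma d}+1.$$

The proof is in Appendix A.3. The lower bound arranges the thieves in a ladder as in Example 1, with geometric population shares so that no constant depends on $t$. Three consequences follow.

- *Number of iterations.* Let $d_{\rm c}=d_{\rm d}=d\ge2$, and let $M$ be a sufficiently large constant. The least $t$ with $K_t^s\le MK^s_{\rm all}$ is
$$\log_2\frac{\log d}{\log(2+\gamma d)}+O_M(1).$$
- *When one iteration is enough.* Suppose $d_{\rm d}\ge d_{\rm c}$. Then $K_2^{\rm c}$ has the same order as $K^{\rm c}_{\rm all}$ exactly when $d_{\rm d}$ is at least of order $(\gamma+1/d_{\rm c})^{-2}$.
- *The oracle can be out of reach.* Let $\gamma=0$ and $d_{\rm d}\ge d_{\rm c}$. An oracle convicts a driver on one report by a straightforward customer, so it detects every haul above a constant. Without the oracle, $K^{\rm d}_{\rm all}\asymp\sqrt{d_{\rm d}/d_{\rm c}}$.

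**Corollary 1 (Finitely many types).** *Assume (A1)–(A3). There is an absolute constant $C$ with the following property. If $F_{\rm c}$ and $F_{\rm d}$ together are supported on zero and $L$ positive rates, then every such rate $x$ with $d_sx\ge C\sqrt{d_s\mu}$ is detectable on side $s$ at depth $L$.*

*Conversely, let $d_{\rm c}=d_{\rm d}=d$ and $L\ge2$. There is a market with at most $L$ positive rates in which a quarter of the customers have haul at least $d^{2^{1-L}}/1296$ and are not detectable at depth $L-1$.*

### 3.3 Theoretical False Positive Rate

The worst-case distributions above depend on $d$ and $t$. Depth also matters for fixed distributions. Suppose that, on both sides,
$$\int_{[0,x]}y\,F_s(dy)=x^{1+\kappa+o(1)}\quad\text{as }x\to0,\tag{3}$$
for some $\kappa\in[0,\infty)$. Uniformly distributed strategic rates have $\kappa=1$. A strategic density proportional to $1/(y\log^2y)$ has $\kappa=0$. Let $\psi=1-F_{\rm d}(\{0\})$.

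**Theorem 3.** *Assume (A1)–(A3) with fixed distributions satisfying (3). Let $d_{\rm c}=d_{\rm d}=d$ and $\gamma=d^{-g}$, where $g\in(0,\infty]$. Fix a customer rate $\alpha\in(0,1/2]$ and a target TPR in $(0,1)$. Let $\mathrm{FPR}_t$ be the infimum of the FPR over depth-$t$ tests that meet the target. For $t\in\{1,2,\dots,\mathrm{all}\}$,*
$$\lim_{d\to\infty}\frac{-\log\mathrm{FPR}_t}{d\log d}=(1-\psi)\,\alpha\,\xi_t,$$
*where $\xi_{\rm all}=\min\{g,1+\kappa\}$, $\xi_1=0$, and*
$$\xi_{t+1}=\min\Big\{g,\ 1+\kappa,\ \frac{(1+\kappa)(1+\xi_t)}2\Big\}.$$

The proof is in Appendix A.4. When $\gamma=0$, we have $\xi_2=\xi_{\rm all}/2$ for every $\kappa$. For uniform rates the exponents $\xi_t$ are $0,1,2,2,\dots$. For $\kappa=0$ they are $1-2^{1-t}$, so no finite depth is optimal.

### 3.4 Finite Markets

Splitting the data removes the need for a large market. In *batched trimming*, each order is independently placed in batch $k\le t$ with probability $b_k=2^{k-t-1}$, and is otherwise discarded. Initially everyone is trusted. In round $k$, the score $S_i^{(k)}$ counts the reported batch-$k$ orders of $i$ with trusted partners. The lowest-scoring quarter of each side is then trusted for the next round, with ties broken in a fixed order.

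**Theorem 4.** *Assume (A1), with $n$ and $m$ divisible by $4$. Fix arbitrary rates in $[0,1/2]$ such that at least half of each side is straightforward. Let agent $i$ on side $s$ have rate $x>0$, and let $j$ be straightforward on the same side. For an absolute constant $C$, batched trimming satisfies*
$$\mathbb P\big(S_i^{(t)}\le S_j^{(t)}\big)\le C\,\frac{\sqrt{d_s(\mu+\pi_t^s)}}{d_sx}.$$

The proof is in Appendix A.5.

## 4 Concluding Remarks

When theft rates vary, each half-iteration removes one layer of cover, and in the worst case no local algorithm removes more. Counting reports with the best-ranked quarter of the market achieves this pace.

Our constants are not optimized, and we make no empirical claims. The converses concern the large-market limit. We have also assumed equal expected order counts within each side, and agents who do not choose their victims. It remains open whether order $\log\log d$ rounds suffice on general order graphs.

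# Appendices

## A Proofs

### A.1 Elementary Estimates

Write
$$\rho_x(z)=z+x(1-z),\qquad \eta_s(\nu)=\sqrt{\nu/d_s}+1/d_s.$$

**Claim 1.** *Let $\nu\in[0,\infty)$ and $\eta=\eta_s(\nu)$. Then $d_sJ(x,\nu)\le2x/\eta$ for $x\le\eta$, and $d_sJ(x,\nu)\ge x/\eta$ for $x\ge\eta$. Consequently, for all $x\ge0$ and $a\ge1$,*
$$x\,e^{-d_sJ(x,\nu)/a}\le a\eta.\tag{4}$$

*Proof.* Expanding the square gives $\nu+\eta\le d_s\eta^2\le\nu+2\eta$, so $1\le d_sJ(\eta,\nu)\le2$. The first two assertions follow because $J(x,\nu)/x$ is nondecreasing in $x$. Inequality (4) is immediate for $x\le\eta$. For $x\ge\eta$, use $xe^{-x/(a\eta)}\le a\eta$. □

**Claim 2.** *Let $z\in[0,3/4]$, $x\in(0,1/2]$ and $N>0$. Let $S$ and $S'$ be independent Poisson variables with means $\lambda=N\rho_x(z)$ and $\lambda'=Nz$. With $\tau=(\lambda+\lambda')/2$,*
$$\mathbb P(S\le S')\le e^{-NJ(x,z)/64},\qquad \mathbb P(S<\tau)\le e^{-NJ(x,z)/128},\qquad \mathbb P(S'\ge\tau)\le e^{-N\Lambda(x,z)/128}.$$

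*Proof.* Put $\Delta=\lambda-\lambda'$. Then $\Delta\ge Nx/4$ and $\lambda\le N(x+z)$, so $\Delta^2/\lambda\ge NJ(x,z)/16$. Optimizing the Chernoff bound for $S'-S$ gives
$$\mathbb P(S\le S')\le e^{-(\sqrt\lambda-\sqrt{\lambda'})^2}\le e^{-\Delta^2/(4\lambda)}.$$
The standard Poisson tail bounds give
$$\mathbb P(S<\tau)\le e^{-\Delta^2/(8\lambda)},\qquad \mathbb P(S'\ge\tau)\le\exp\Big(-\frac\Delta4\log\Big(1+\frac{\Delta}{2\lambda'}\Big)\Big).$$
Finally, $\Delta/(2\lambda')\ge x/(8z)$, and $\log(1+w/8)\ge\frac18\log(1+w)$ for $w\ge0$. If $z=0$, the last probability is zero. □

### A.2 Proof of Theorem 1

#### A.2.1 The Converse

A *signal* about an agent is a random variable whose law depends on her rate. Let $W$ be a signal about an agent on side $s'$ with rate $y\sim F_{s'}$. Define
$$Z=\gamma+(1-\gamma)\,\mathbb E[y\mid W]\in[\gamma,3/4],\qquad h=\frac1{\mathbb E[1/Z]},$$
with $h=0$ if the expectation is infinite. We call $h$ the *background* of the signal.

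The *record built on $W$* is the following signal about an agent on side $s$ with rate $x$. It lists Poisson$(d_s)$ independent orders. Each order carries a copy of $W$ and an outcome, which is a report with conditional probability $\rho_x(Z)$. Since the report probability is affine in the partner's rate, the depth-$t$ view is the record built on the depth-$(t-1)$ view.

Let $p_x$ be the density of the record with respect to its law at $x=1/2$. It is positive for $x>0$. Unmarked integrals below are with respect to this reference law.

**Lemma 1.** *For $x\in(0,1/2]$ and $0\le u\le x$,*
$$\int\frac{p_u^2}{p_x}\le e^{2d_sJ(x,h)},\qquad D_{\rm KL}(p_x\|p_0)\le d_s\,x\,\mathbb E\log\Big(1+\frac{2x}Z\Big)\le2d_s\Lambda(x,h).$$

*Proof.* The orders are independent and their number is Poisson. Hence the first integral equals $e^{d_s\chi^2}$, where $\chi^2$ is the chi-squared divergence for one order:
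$$\chi^2=\mathbb E\,\frac{(x-u)^2(1-Z)}{(1-x)\,\rho_x(Z)}\le2x^2\,\mathbb E\frac1{x+Z}\le\frac{2x^2}{x+h}.$$
The first inequality uses $\rho_x(Z)/(1-Z)\ge x+Z$. The second is Jensen's inequality, since $1/(x+Z)$ is concave in $1/Z$.

Similarly, $D_{\rm KL}(p_x\|p_0)=d_s\,\mathbb E\,D_{\rm KL}(\rho_x(Z)\|Z)$. Adding the reverse divergence gives
$$D_{\rm KL}(\rho_x(z)\|z)\le x(1-z)\log\Big(1+\frac{x}{z(1-x)}\Big)\le x\log\Big(1+\frac{2x}z\Big).$$
Now use $\log(1+2w)\le2\log(1+w)$ and Jensen's inequality in $1/Z$. □

The next lemma is the key step. It converts the first bound of Lemma 1 into a lower bound on the next background.

**Lemma 2.** *Let a signal about an agent with rate $x\sim F$ have densities $p_x$, positive for $x>0$. Suppose that $\int p_u^2/p_x\le e^{D(x)}$ whenever $x>0$ and $0\le u\le x$. Then its background is at least $(\gamma+I)/5$, where*
$$I=\int xe^{-D(x)}F(dx).$$

*Proof.* Since $Z\ge\gamma$, we may assume $I>0$. Put $p=\int p_xF(dx)$ and $q=\int xp_xF(dx)$. The posterior mean rate is $\hat x=q/p$, so
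$$\mathbb E[1/\hat x]=\int p^2/q.$$
Split the rates into $L=[0,I/2)$ and $H=[I/2,1/2]$, and write $p=p_L+p_H$ accordingly. Since $q\ge(I/2)p_H$,
$$\int p_H^2/q\le(2/I)F(H).\tag{5}$$

Let $I_H=\int_Hxe^{-D(x)}F(dx)$. The rates in $L$ contribute at most $I/2$ to $I$, so $I_H\ge I/2$. At each value of the signal, Cauchy–Schwarz gives
$$I_H^2\le q\int_H\frac{xe^{-2D(x)}}{p_x}F(dx).$$
Fix $u\in L$, multiply by $p_u^2/q$, and integrate. Every $x\in H$ exceeds $u$, so the hypothesis yields
$$I_H^2\int p_u^2/q\le\int_Hxe^{-D(x)}F(dx)=I_H.$$
Thus $\int p_u^2/q\le2/I$. As $p_L^2\le\int_Lp_u^2F(du)$, we obtain
$$\int p_L^2/q\le(2/I)F(L).\tag{6}$$

By (5), (6) and $p^2\le2p_L^2+2p_H^2$, we have $\mathbb E[1/\hat x]\le4/I$. Finally $Z\ge\max\{\gamma,\hat x\}$, so $h\ge\max\{\gamma,I/4\}\ge(\gamma+I)/5$. □

**Finite depth.** Let $h_t^s$ be the background of the depth-$(t-1)$ view on side $s'$. Lemma 2, applied to the empty view with $D=0$, gives $h_1^s\ge\underline\nu_1^s$. Lemmas 1 and 2 give
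$$h_{t+1}^{s'}\ge\frac15\Big[\gamma+\int xe^{-2d_sJ(x,h_t^s)}F_s(dx)\Big].$$
By induction and (2), $h_t^s\ge\underline\nu_t^s$ for all $t$.

The second bound in part (i) follows from Lemma 1 and data processing. For the first, Jensen's inequality gives
$$D_{\rm KL}(p_0\|p_x)\le\log\int p_0^2/p_x\le2d_sJ(x,h_t^s),$$
and we apply Pinsker's inequality.

**The entire history.** Reveal to the test the rates of all other agents on the tested agent's side. The order lists of the agents on side $s'$ are then conditionally independent. Only the lists of her partners involve her rate, and they involve other agents only through the revealed rates.

With probability tending to one, no agent appears twice within distance two of her. On this event, a sufficient statistic is her depth-$2$ view with the rates at distance two attached. It converges in total variation to a record built on a partner's record, the latter being built on exact rates.

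Apply Lemma 1 to the partner's record, using $J(y,h)\le y$. Lemma 2 with $D(y)=2d_{s'}y$ then shows that its background is at least $\underline\nu^s_{\rm all}$. The preceding argument completes part (i).

#### A.2.2 The Algorithm

On the tree, whether a partner is trusted on an order is independent of the agent's rate. Given the partner's rate, it is also independent of that order's outcome. Define
$$z_t^s=\gamma+(1-\gamma)\,\mathbb E[\,y\mid\text{partner trusted in round }t-1\,]\le3/4.$$
The round-$t$ count of an agent with rate $x$ is therefore Poisson with mean
$$d_s\,\theta\,\rho_x(z_t^s),\tag{7}$$
where $\theta=1$ for $t=1$ and $\theta=\theta_{s'}$ otherwise. The count that omits the order to her parent in the tree has the same law.

By (1), a straightforward agent is trusted with probability at most $\theta_s/F_s(\{0\})\le1-\epsilon$. Take independent agents with rates $x$ and $0$, and counts $S$ and $S'$. If the first is trusted and the second is not, then $S\le S'$. Claim 2 therefore gives
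$$\mathbb P(\text{trusted}\mid x)\le\epsilon^{-1}e^{-\epsilon d_sJ(x,z_t^s)/64}.$$
The overall probability of trust is $\theta_s\ge\epsilon$, so
$$z_{t+1}^{s'}\le\gamma+\epsilon^{-2}\int xe^{-\epsilon d_sJ(x,z_t^s)/64}F_s(dx).$$
Since $z_1^s\le\overline\nu_1^s$, induction gives
$$z_t^s\le\overline\nu_t^s\quad\text{for all }t.\tag{8}$$
Part (ii) follows from (7), (8) and the last two bounds of Claim 2. □

### A.3 Proof of Theorem 2 and Corollary 1

Use the default fractions, so that $A=2048$. Fix an absolute constant $B$ with
$$B\ge A+2A^3(\sqrt B+1).$$
By Theorem 1, a rate $x$ is not detectable if $d_sJ(x,\underline\nu_t^s)<1/4$. It is detectable if $d_sJ(x,\overline\nu_t^s)\ge2A$, because $1-2e^{-2}>1/2$.

Since $1/d_s\le\mu$, for every $\pi\ge0$ we have
$$\eta_s\big(B(\mu+\pi)\big)\le(\sqrt B+1)\sqrt{\frac{\mu+\pi}{d_s}}\le(\sqrt B+1)\Big(\mu+\sqrt{\pi/d_s}\Big).\tag{9}$$

**Upper bound.** We claim that $\overline\nu_t^s\le B(\mu+\pi_t^s)$. For $t=1$, we have $\overline\nu_1^s\le A\le B$. If the claim holds at $t$, then (2), (4) and (9) give
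$$\overline\nu_{t+1}^{s'}\le A\gamma+A^2\eta_s(\overline\nu_t^s)\le B(\mu+\pi_{t+1}^{s'}).$$
By Claim 1, every $x\ge2A\eta_s(\overline\nu_t^s)$ is detectable. Hence (9) gives
$$K_t^s\le2A(\sqrt B+1)\sqrt{d_s(\mu+\pi_t^s)}.$$
By induction, $\pi_t^s\le\min\{d_{\rm c},d_{\rm d}\}^{2^{1-t}-1}$, with equality when $d_{\rm c}=d_{\rm d}$. This is at most $2\mu$ for large $t$, which gives the upper bound for $t=\mathrm{all}$.

**Lower bound at every depth.** Let $F_{s'}$ put mass $1/2$ at each of $0$ and $1/(2d_{s'})$. Since $J(y,\nu)\le y$, for every $t$ we have
$$\underline\nu_t^s\ge\underline\nu^s_{\rm all}=\frac15\Big(\gamma+\frac{e^{-5/2}}{4d_{s'}}\Big).$$
The rate $x=\eta_s(\underline\nu^s_{\rm all})/9$ is at most $1/2$, and Claim 1 shows that it is not detectable. Its haul is at least a constant times $\sqrt{d_s(\gamma+1/d_{s'})}+1\ge\sqrt{d_s\mu}$.

**Lower bound at depth $t$.** Let the sides $s_0,\dots,s_{t+1}$ alternate, with $s_t=s$. Define
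$$w_k=2^{k-t-2},\qquad r_0=\frac12,\qquad r_{k+1}=\frac19\sqrt{\frac{w_kr_k}{d_{s_{k+1}}}}.$$
For $0\le k\le t$, place mass $w_k$ at rate $r_k$ on side $s_k$. Place all remaining mass at zero. These distributions satisfy (A2), since $\sum_kw_k<1/2$ and $r_k\le1/2$.

We show by induction that
$$d_{s_k}J(r_k,\underline\nu_k^{s_k})\le1/5.\tag{10}$$
For $k=0$ the left side is zero. Given (10), the atom at $r_k$ alone contributes enough to (2) that
$$\underline\nu_{k+1}^{s_{k+1}}\ge\frac{w_kr_k}{5e}\ge\frac{w_kr_k}{15}.$$
Since $J(x,\nu)\le x^2/\nu$, the left side of (10) at $k+1$ is at most $15/81<1/5$. Thus $r_t$ is not detectable at depth $t$.

Next, $r_k\ge w_k\pi_{k+1}^{s_{k+1}}/324$ for all $k\le t$. This holds at $k=0$, and the induction step is
$$r_{k+1}\ge\frac{w_k}{162}\sqrt{\frac{\pi_{k+1}^{s_{k+1}}}{d_{s_{k+1}}}}=\frac{w_{k+1}\pi_{k+2}^{s_{k+2}}}{324}.$$
As $w_t=1/4$, we obtain $d_sr_t\ge\sqrt{d_s\pi_t^s}/1296$. The two lower bounds together prove Theorem 2. □

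**Proof of Corollary 1.** The converse is the preceding construction with $t=L-1$.

For the first assertion, list the positive rates as $x_1>\dots>x_L$. We claim that, on both sides,
$$\overline\nu_k^s\le Ax_k+B\mu\qquad(1\le k\le L).\tag{11}$$
The case $k=1$ follows from (2). If (11) holds at $k$, then for $x\ge x_k$,
$$J(x,\overline\nu_k^s)\ge J(x,B\mu)/(2A).\tag{12}$$
By (4) with $a=2A^2$ and by (9), the integrand defining $\overline\nu_{k+1}^{s'}$ is at most $2A^2(\sqrt B+1)\mu$ at such rates. At all other rates in the support it is at most $x_{k+1}$. The choice of $B$ now gives (11) at $k+1$.

At $k=L$, inequality (12) covers every positive rate in the market. By Claim 1, such a rate is detectable once $x\ge4A^2\eta_s(B\mu)$. Inequality (9) completes the proof. □

### A.4 Proof of Theorem 3

**The recursion.** For each fixed $a>0$, we claim that $\nu_t^s(a)=d^{-\xi_t+o(1)}$. This holds for $t=1$, because the mean rates are fixed and positive. Suppose it holds at $t$, and put
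$$\eta=\eta_s(\nu_t^s(a))=d^{-\min\{1,(1+\xi_t)/2\}+o(1)}.$$
Let $G(x)$ denote the left side of (3). By Claim 1,
$$e^{-2/a}G(\eta)\le\int xe^{-dJ(x,\nu_t^s(a))/a}F_s(dx)\le G(\eta\log^2d)+e^{-(\log d)^2/a}.$$
Both bounds equal $\eta^{1+\kappa+o(1)}$, which proves the claim. The same estimate with $\nu=0$ gives $\underline\nu^s_{\rm all}=d^{-\xi_{\rm all}+o(1)}$.

The sequence $\xi_t$ is nondecreasing and bounded by $\xi_{\rm all}$. Its update strictly increases every value in $[0,\xi_{\rm all})$, so $\xi_t\to\xi_{\rm all}$.

**Achievability.** The case $t=1$ is trivial, so let $t\ge2$, in which case $\xi_t>0$. Fix $\epsilon\le1/4$, and run Algorithm 1 with $\theta_{\rm c}=1/4$ and $\theta_{\rm d}=(1-\epsilon)(1-\psi)$. Flag a customer whose score is at least $k=(1-\epsilon)\theta_{\rm d}\alpha d$.

By (7), the score at rate $\alpha$ is Poisson with mean at least $\theta_{\rm d}\alpha d$, so the TPR tends to one. By (8), the mean at rate zero is $\lambda'\le d^{1-\xi_t+o(1)}$. Hence
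$$\mathrm{FPR}\le(e\lambda'/k)^k\le\exp\Big(-\big((1-\epsilon)^2(1-\psi)\alpha\xi_t-o(1)\big)\,d\log d\Big).$$
Let $\epsilon\to0$. For $t=\mathrm{all}$, also let the depth tend to infinity.

**Converse.** By Appendix A.2.1, at any depth including $t=\mathrm{all}$, it suffices to consider a record built on a signal with background $h\ge d^{-\xi_t-o(1)}$. Let $\ell=\log(p_\alpha/p_0)$, and let $\mathbb P_\alpha$ be the law at rate $\alpha$.

The variable $\ell$ is a compound Poisson sum. A reported order contributes $\log(\rho_\alpha(Z)/Z)$, and an unreported order contributes $\log(1-\alpha)$. Each term has absolute value at most $\log(e+1/Z)$. Since $w\mapsto\log^2(e+w)$ is concave on $[0,\infty)$,
$$\operatorname{Var}_\alpha\ell\le d\log^2(e+1/h)=O(d\log^2d).$$

By Lemma 1, $\mathbb E_\alpha\ell\le\alpha d\,\mathbb E\log(1+1/Z)$. Fix $\delta>0$ and put $f=F_{\rm d}([0,\delta])$. We split according to the partner's true rate $y$. On $\{y\le\delta\}$ we apply Jensen's inequality. On $\{y>\delta\}$ we use $\log(1+1/Z)\le y/(\delta Z)$, together with
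$$\mathbb E[y/Z]=\mathbb E\big[\mathbb E[y\mid W]/Z\big]\le1.$$
This gives
$$\mathbb E\log(1+1/Z)\le f\log\Big(1+\frac1{fh}\Big)+\frac1\delta\le(f\xi_t+o(1))\log d.$$

Let $T=\mathbb E_\alpha\ell+d$. Chebyshev's inequality gives $\mathbb P_\alpha(\ell>T)\to0$. By a change of measure, every test satisfies
$$\mathrm{FPR}\ge e^{-T}\big(\mathrm{TPR}-\mathbb P_\alpha(\ell>T)\big).$$
The upper limit in the theorem is therefore at most $f\alpha\xi_t$. As $\delta\to0$, we have $f\to1-\psi$. □

### A.5 Proof of Theorem 4

Keep the constants $A$ and $B$ of Appendix A.3, and condition on the batches before $k$. Let $z_k^s=\gamma+(1-\gamma)\bar y$, where $\bar y$ is the average rate of the trusted agents on side $s'$.

The round-$k$ counts on side $s$ are conditionally independent Poisson variables with means $b_kd_s\theta\rho_x(z_k^s)$, where $\theta\in\{1,1/4\}$. Let $i$ have rate $x>0$ and let $j$ be straightforward. Claim 2 and (4) give
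$$x\,\mathbb P\big(S_i^{(k)}\le S_j^{(k)}\mid\text{earlier batches}\big)\le\frac{256}{b_k}\,\eta_s(z_k^s).\tag{13}$$

If $i$ is trusted after round $k$, then at least half of the straightforward agents on her side are not, and each of them has a count at least as large as hers. By Markov's inequality, $x$ times her conditional probability of being trusted is at most twice the right side of (13).

The trusted agents form a quarter of the side. Their conditional expected average rate is thus at most $8\cdot256\,\eta_s(z_k^s)/b_k$. Since $\eta_s$ is concave,
$$\mathbb E z_{k+1}^{s'}\le\gamma+\frac A{b_k}\,\eta_s(\mathbb Ez_k^s).$$

We claim that $\mathbb Ez_k^s\le B(\mu+\pi_k^s)/b_k^2$. This holds for $k=1$ because $z_1^s\le1$. For the induction step, use (9), the inequality $\eta_s(\nu/b^2)\le\eta_s(\nu)/b$ for $b\le1$, and $b_{k+1}=2b_k$. They give
$$\mathbb Ez_{k+1}^{s'}\le\gamma+\frac{4A(\sqrt B+1)(\mu+\pi_{k+1}^{s'})}{b_{k+1}^2}\le\frac{B(\mu+\pi_{k+1}^{s'})}{b_{k+1}^2}.$$

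Finally, take expectations in (13) at $k=t$, where $b_t=1/2$. Concavity and (9) yield
$$x\,\mathbb P\big(S_i^{(t)}\le S_j^{(t)}\big)\le1024(\sqrt B+1)\sqrt{(\mu+\pi_t^s)/d_s},$$
which proves the theorem. □
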